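# When do iterated, perturbed Bayes maps overshoot the maximum likelihood?

Claude

*Autonomous unpublished manuscript*

**Each pass of the iterated filtering algorithm IF2 reports a likelihood, that of a model whose parameters have been made to wander. At a fixed perturbation scale, and without Monte Carlo error, this value converges to the leading eigenvalue of the unnormalized Bayes map. We find the limit law of the log ratio of this eigenvalue to the maximized likelihood, as the series becomes long and the perturbations become small, uniformly over their relative rate. We assume a smooth, uniformly mixing model with bounded log densities and a unique, nondegenerate, interior best-fitting parameter. The perturbations are reflected Gaussian, and the data are stationary and geometrically mixing. If the model is correct, the limiting probability of an overshoot is at most 0.0082 in every dimension, and this constant cannot be lowered to 0.0081. Over all small scales simultaneously, it is at most 0.028. If the scale is large compared with the reciprocal of the series length, a factor of two decides the outcome. For a scalar parameter, the overshoot probability tends to one when the long-run score variance exceeds twice the information, and to zero when it is less.**

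iterated filtering | model misspecification | leading eigenvalue | parameter stability | Markov process

The IF2 algorithm of Ionides et al. (1) maximizes the likelihood of a partially observed Markov process (POMP) model by filtering the same data many times while the parameters follow a random walk. Its theory describes the parameter swarm, showing that it concentrates at the maximum likelihood estimate as the perturbations shrink (1–3). The algorithm has a second output. Every pass produces a log likelihood for the perturbed model, and users plot these values to judge convergence (4). Sometimes they lie above the best log likelihood found for any fixed parameter. Reading this as a sign of misspecification is an informal rule, which we recall from teaching material associated with the pomp package. We know of no theorem saying how often it condemns a correct model, or which wrong models it detects. Here we answer both questions, for regular models and long series.

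The closest earlier work concerns tests of parameter stability. Nyblom (5) derived a locally most powerful test against martingale parameter variation. Elliott and Müller (6) and Müller and Petalas (7) obtained Gaussian approximations to likelihood ratios for time-varying parameters, in regression and in general likelihood models. These results concern one pass through $N$ observations and parameter paths of size $N^{-1/2}$, which means a random walk step $\sigma$ of order $1/N$. IF2 differs in two ways. It reuses the data indefinitely, so its output is an eigenvalue that need not integrate to one over datasets. It is also commonly run with $N\sigma$ large, where the random walk leaves the local neighborhood. Our expansion covers all values of $N\sigma$ at once, and allows for latent states and misspecification.

Three other ideas appear in the answer. The limit law for a scalar parameter is an exponential tilt of the law of Watson's statistic on the circle (8), up to location and scale. Its deterministic term is the ground state energy of the harmonic approximation in semiclassical analysis (9), which also appears in the Gaussian calculation of ref. 1. Finally, Chesher (10) showed that testing for independent parameter noise leads to White's comparison of the score variance with the information (11). For random walk noise, we find that the comparison is with twice the information.

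## A Statistic and Related Questions

We follow the notation of ref. 1. A POMP model has latent states $X_{0:N}$, observations $Y_{1:N}$, and a parameter $\theta\in\Theta\subset\mathbb R^d$. Giving each time point its own parameter yields the extended likelihood

$$\breve\ell(\theta_{0:N})=\int f_{X_0}(x_0;\theta_0)\prod_{n=1}^N f_{X_n|X_{n-1}}(x_n|x_{n-1};\theta_n)\,f_{Y_n|X_n}(Y_n|x_n;\theta_n)\,dx_{0:N}.$$

The likelihood is $\ell(\theta)=\breve\ell(\theta,\dots,\theta)$, and $\hat\theta$ is a maximizer. Let $h(\theta_{0:N}|\varphi;\sigma)$ be the density of $N'=N+1$ random walk steps of scale $\sigma$ started from $\varphi$. One pass of IF2 approximates the normalized version of the linear map

$$S_\sigma f(\theta_N)=\int\breve\ell(\theta_{0:N})\,h(\theta_{0:N}|\varphi;\sigma)\,f(\varphi)\,d\varphi\,d\theta_{0:N-1}.$$

Under the conditions below, the kernel of $S_\sigma$ lies between two positive constants. By Birkhoff's theorem (12), $S_\sigma$ and its adjoint then have eigenfunctions lying between positive constants, with a common leading eigenvalue $\lambda_\sigma$. The eigenfunction of $S_\sigma$ is the limiting swarm density $f_\sigma$ studied in ref. 1. We study the eigenvalue, through the *excess log likelihood*

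$$D(\sigma)=\log\lambda_\sigma-\log\ell(\hat\theta). \tag{1}$$

We call the event $D(\sigma)>0$ an *overshoot*. If the parameter moved only between passes, $\lambda_\sigma$ would be an average of values of $\ell$, and overshoot would be impossible. It arises because IF2 moves the parameter within a pass.

With $J$ particles and unnormalized weights $w^m_{n,j}$, the likelihood reported by pass $m$ is

$$L_m=\prod_{n=1}^N\frac1J\sum_{j=1}^Jw^m_{n,j}.$$

We ask three questions.

(Q1) How are the reported values $L_m$ related to $\lambda_\sigma$?

(Q2) Which features of the data determine the size and sign of $D(\sigma)$?

(Q3) How likely is an overshoot when the model is correct?

They are answered by Proposition 1, Theorem 1, and Theorem 2, respectively.

> **Significance**
>
> Mechanistic time series models are often fitted by an algorithm that adds artificial noise to their parameters. Occasionally the noisy model fits better than any version without noise. For smooth, rapidly mixing models, long stationary series, and small noise, we show that a correct model does this less than 1% of the time at any prespecified noise level, however many parameters it has. We also identify how much unmodeled variability makes the event typical. A quantity that the algorithm already computes thus provides a model check with a known error bound.

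## Convergence of the Excess Log Likelihood

Our conditions are as follows.

(C1) $\Theta$ is a compact rectangle. Each perturbation takes $\varphi$ to $R(\varphi+\sigma\xi)$, where $\xi$ is standard normal on $\mathbb R^d$ and $R$ reflects each coordinate into its interval.

(C2) The transition and measurement densities do not depend on $n$, and the latent densities are taken with respect to a probability measure. The logarithms of $f_{X_0}$, $f_{X_n|X_{n-1}}$, and $f_{Y_n|X_n}$ are three times continuously differentiable in $\theta$. These logarithms and their first three derivatives are bounded uniformly in all arguments.

(C3) The data are part of a stationary sequence $\{Y_n,n\in\mathbb Z\}$ whose strong mixing coefficients decay geometrically. They need not come from the model.

Fix any $\theta'\in\Theta$. Under C2 and C3, the limit

$$\gamma(\theta)=\lim_{N\to\infty} N^{-1}\,\mathbb E[\log\ell(\theta)-\log\ell(\theta')]$$

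exists and has a Lipschitz Hessian (*SI Text, Regularity of the Smoothed Scores*).

(C4) The function $\gamma$ has a unique maximizer $\theta^\circ$. It is interior to $\Theta$, and $\mathcal I=-\nabla^2\gamma(\theta^\circ)$ is positive definite.

C1 is the reflected walk considered in the supplement of ref. 1. A perturbation covariance $\sigma^2\Sigma$ is covered by working with $\Sigma^{-1/2}\theta$, provided $\Theta$ is a rectangle in those coordinates.

Write $\mathcal V=\lim N^{-1}\operatorname{Var}\nabla\log\ell(\theta^\circ)$ for the long-run score variance. Let $A=\mathcal I^{1/2}$ have eigenvalues $a_1,\dots,a_d$. We call the model *correct* if $Y_{1:N}$ has the model density at $\theta^\circ$ for every $N$. The information identity then gives $\mathcal V=\mathcal I$. Throughout, a scalar added to a matrix stands for that multiple of the identity.

**Proposition 1.** *Assume C1 and C2, and fix the data and $\sigma>0$. Run IF2 at this $\sigma$ with multinomial resampling, from any initial swarm. There is a constant $C_{N,\sigma}$ such that, for every $J$, almost surely,*

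$$\log\lambda_\sigma-\frac{C_{N,\sigma}}J\le\liminf_{M\to\infty}\frac1M\sum_{m=1}^M\log L_m\le\limsup_{M\to\infty}\frac1M\sum_{m=1}^M\log L_m\le\log\lambda_\sigma .$$

*Proof.* Let $\phi_m$ be the average of the adjoint eigenfunction over the swarm after pass $m$, and set $W_m=L_m\phi_m/(\lambda_\sigma\phi_{m-1})$. We use the standard decomposition of an unnormalized particle estimate (13). Given the earlier passes, $W_m-1$ is a sum of $2N+1$ martingale increments, one for each sampling step. Each is a bounded multiple of an average of $J$ conditionally independent, bounded, centered variables. Thus $W_m$ has conditional mean 1 and conditional variance $O(1/J)$.

Moreover, $W_m$ lies between positive constants that do not depend on $J$. The conditional mean of $\log W_m$ therefore lies in $[-C_{N,\sigma}/J,0]$. Since

$$\sum_{m=1}^M\log L_m=M\log\lambda_\sigma+\sum_{m=1}^M\log W_m+\log(\phi_0/\phi_M),$$

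the strong law for bounded martingale differences gives the result. ∎

An upper bound on the probability of overshoot therefore applies to the long-run average of $\log L_m$ for every number of particles.

To describe the limit of $D$, let $Z_1,Z_2,\dots$ be independent vectors in $\mathbb C^d$ whose real and imaginary parts are independent $\mathrm{Normal}(0,\mathcal V/2)$. With $\dagger$ denoting conjugate transpose, define

$$\Psi(\omega)=\sum_{k=1}^\infty\omega\,Z_k^\dagger\left(\omega^2\mathcal I+4\pi^2k^2\right)^{-1}Z_k-\tfrac12\operatorname{tr}A,\qquad 0<\omega<\infty. \tag{2}$$

**Theorem 1.** *Assume C1–C4, and let $\bar\sigma_N\to0$. For each $N$, a copy $\Psi_N$ of the random function $\Psi$ can be constructed jointly with the data so that*

$$\sup_{0<\sigma\le\bar\sigma_N}\left|\frac{D(\sigma)}{N'\sigma}-\Psi_N(N'\sigma)\right|\to0\quad\text{in probability as }N\to\infty. \tag{3}$$

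*Almost surely, $\Psi$ is continuous and has the limits*

$$\Psi(0+)=-\tfrac12\operatorname{tr}A,\qquad\Psi(\infty)=\tfrac14\operatorname{tr}\{A^{-1}(\mathcal V-2\mathcal I)\}. \tag{4}$$

*Proof.* Work in an orthonormal eigenbasis of $A$, with coordinates indexed by $l$. Set

$$c_{kl}(\omega)=\frac{\omega}{\omega^2a_l^2+4\pi^2k^2},$$

so that the series in Eq. **2** is $\sum_{k,l}c_{kl}|Z_{kl}|^2$. These weights decrease in $k$. Comparison with an integral shows that their sum over $k\ge1$ is at most $1/(4a_l)$, and tends to that value as $\omega\to\infty$. Summation by parts gives, for any real $y_k$ and all $\omega$,

$$\Big|\sum_{k\le n}c_{kl}\,y_k\Big|\le\frac1{4a_l}\max_{j\le n}\Big|\frac1j\sum_{k\le j}y_k\Big|. \tag{5}$$

Continuity and the limit at zero follow from $c_{kl}\le\omega/k^2$. As $\omega\to\infty$, each weight tends to zero, so Eq. **5** and the strong law give $\sum_kc_{kl}|Z_{kl}|^2\to\mathcal V_{ll}/(4a_l)$. This proves Eq. **4** and shows that $\Psi$ is almost surely bounded.

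Now put $\omega=N'\sigma$. Let $\hat s_n$ be the gradient of $\log\breve\ell$ in $\theta_n$ at the constant path $\hat\theta$. Extend this sequence with period $N'$, and define

$$q_n=\sigma\sum_{j\ge0}(1-\sigma A)^j\hat s_{n+j},\qquad Q=\frac12\sum_{n=0}^N|q_n|^2. \tag{6}$$

The main step is a deterministic estimate of the eigenvalue in terms of $Q$ (*SI Text*, Proposition S1). Together with Lemma S2, it shows that for each $\epsilon>0$, with probability tending to one,

$$\left|D(\sigma)-Q+\tfrac12\omega\operatorname{tr}A\right|\le\epsilon(\omega+Q)\quad\text{for all }\sigma\le\bar\sigma_N. \tag{7}$$

Since $\Psi$ is bounded, it remains to show that $Q/\omega$ is uniformly close to the series in Eq. **2**.

Let $\hat z_k=N'^{-1/2}\sum_{n=0}^N\hat s_ne^{-2\pi\mathrm ikn/N'}$. With probability tending to one, $\hat\theta$ is interior, and then $\hat z_0=0$. Parseval's identity gives

$$\frac Q\omega=\frac12\sum_{l=1}^d\sum_{k=1}^N\frac{\omega\,|\hat z_{kl}|^2}{\omega^2a_l^2+4(1-\sigma a_l)N'^2\sin^2(\pi k/N')}.$$

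The terms $k$ and $N'-k$ are equal. Fix a small $\kappa>0$. Because $\sum_k|\hat z_k|^2=\sum_n|\hat s_n|^2=O(N)$, the terms with $\kappa N'<k<(1-\kappa)N'$ contribute $O(\bar\sigma_N/\kappa^2)$. The terms with $k>\kappa N'$ in Eq. **2** contribute $O_P(\bar\sigma_N/\kappa)$, uniformly in $\sigma\le\bar\sigma_N$.

For $k\le\kappa N'$, the combined coefficient of $|\hat z_{kl}|^2$ is $c_{kl}\{1+O(\kappa^2+\bar\sigma_N)\}$. Lemma S4 couples $\{\hat z_k\}$ to $\{Z_k\}$ so that the right side of Eq. **5**, with $y_k=|\hat z_{kl}|^2-|Z_{kl}|^2$ and $n=\lfloor\kappa N'\rfloor$, tends to zero in probability as $N\to\infty$ and then $\kappa\to0$. This proves Eq. **3**. ∎

The two ends of the range of $N\sigma$ give deterministic limits.

**Corollary 1.** *Assume C1–C4, and let $\sigma_N\to0$. If $N\sigma_N\to0$, then $D(\sigma_N)/(N\sigma_N)\to-\frac12\operatorname{tr}A$ in probability. If $N\sigma_N\to\infty$, then*

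$$\frac{D(\sigma_N)}{N\sigma_N}\to\tfrac14\operatorname{tr}\{A^{-1}(\mathcal V-2\mathcal I)\}\quad\text{in probability}. \tag{8}$$

*In the latter case, the overshoot probability tends to one if this trace is positive and to zero if it is negative.*

In Eq. **8**, the perturbations cost $\frac12\sigma\operatorname{tr}A$ per observation, and following the fluctuations of the score earns back $\frac14\sigma\operatorname{tr}(A^{-1}\mathcal V)$. A correct model earns back exactly half the cost. Overshoot of a correct model is thus confined to $\sigma$ of order $1/N$, and even there it is rare.

**Theorem 2.** *Assume C1–C4 and $\mathcal V=\mathcal I$, as holds for a correct model. Let $\sigma_N\to0$ be any nonrandom positive sequence. For every $x\ge0$,*

$$\limsup_{N\to\infty}\mathbb P[D(\sigma_N)\ge x]\le0.0082\,e^{-x}. \tag{9}$$

*If $d=1$ and $N\sigma_N\sqrt{\mathcal I}\to8.58$, then $\lim\mathbb P[D(\sigma_N)>0]>0.0081$. Moreover, for every $d$,*

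$$\limsup_{N\to\infty}\mathbb P\big[D(\sigma)\ge0\text{ for some }0<\sigma\le\sigma_N\big]\le0.028. \tag{10}$$

*Proof.* We first show that dimension one is the worst case. Put $\zeta(y)=y^2/(y^2+4\pi^2)$, which is increasing for $y>0$. When $\mathcal V=\mathcal I$,

$$\omega\Psi(\omega)=\sum_{k,l}\zeta(\omega a_l/k)\,E_{kl}-\tfrac12\omega\operatorname{tr}A,$$

where the $E_{kl}=|Z_{kl}|^2/a_l^2$ are independent standard exponentials. List the numbers $a_l/k$ in decreasing order as $y_1\ge y_2\ge\cdots$, and relabel the exponentials accordingly as $E_1,E_2,\dots$. Counting the numbers that are at least $y_j$ gives

$$j\le\sum_l\lfloor a_l/y_j\rfloor\le\operatorname{tr}A/y_j.$$

Hence $y_j\le\operatorname{tr}A/j$. Writing $\nu=\omega\operatorname{tr}A$, we obtain, simultaneously for all $\omega$,

$$\omega\Psi(\omega)\le G(\nu)-\frac\nu2,\qquad G(\nu)=\sum_{k=1}^\infty\frac{E_k}{1+\mu_k},\qquad\mu_k=\frac{4\pi^2k^2}{\nu^2}. \tag{11}$$

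Equality holds when $d=1$.

Let $G'$ be the sum in Eq. **11** without its first term. Conditioning on $G'$ gives

$$\mathbb P[G(\nu)\ge t]=\mathbb E\min\{1,e^{(1+\mu_1)(G'-t)}\}\le e^{-(1+\mu_1)t}\prod_{k\ge2}\frac{1+\mu_k}{\mu_k-\mu_1}.$$

Using $\prod_{k\ge1}(1+1/\mu_k)=(2/\nu)\sinh(\nu/2)$ and $\prod_{k\ge2}(1-k^{-2})=1/2$, we get

$$\mathbb P[G(\nu)\ge t]\le\frac{16\pi^2\sinh(\nu/2)}{\nu(\nu^2+4\pi^2)}\,e^{-(1+\mu_1)t}. \tag{12}$$

At $t=\nu/2+x$, this is at most $p(\nu)e^{-x}$, where

$$p(\nu)=\frac{8\pi^2e^{-2\pi^2/\nu}}{\nu(\nu^2+4\pi^2)}.$$

The function $\nu(\log p)'(\nu)=2\pi^2/\nu-1-2\nu^2/(\nu^2+4\pi^2)$ is decreasing. It lies in $(0,0.03)$ at $\nu=8.5$ and in $(-0.01,0)$ at $\nu=8.6$. Since $p(8.58)=0.008153\ldots$, it follows that $\sup p<0.0082$.

To prove Eq. **9**, pass to a subsequence along which $N'\sigma_N\to\omega\in[0,\infty]$. If $\omega$ is 0 or $\infty$, Corollary 1 shows that the probability tends to zero. Otherwise $D(\sigma_N)$ converges in distribution to $\omega\Psi(\omega)$, and the bound just obtained applies.

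For the lower bound, $\mathbb P[G(\nu)>t]\ge\mathbb E[e^{(1+\mu_1)(G'-t)};G'\le t]$. This equals the right side of Eq. **12** times the probability that $G'\le t$ after tilting by $e^{(1+\mu_1)G'}$. Under that tilt, $G'$ has the law of $\sum_{k\ge2}E_k/(\mu_k-\mu_1)$. The same conditioning argument bounds the tilted probability that $G'>t$ by

$$e^{-3\mu_1t}\prod_{k\ge3}\frac{k^2-1}{k^2-4}=4e^{-3\mu_1t}.$$

At $\nu=8.58$, we therefore have

$$\mathbb P[G(\nu)>\nu/2]\ge p(\nu)(1-e^{-\nu})(1-4e^{-6\pi^2/\nu})>0.0081.$$

The law of $G(\nu)$ is continuous, so this proves the claim for $d=1$.

By Eqs. **3**, **4**, and **11**, the left side of Eq. **10** is at most $\mathbb P[\sup_\nu H(\nu)\ge1/2]$, where $H(\nu)=G(\nu)/\nu$. The function $H$ is smooth, with limits 0 at zero and $1/4$ at infinity. On this event it therefore attains its maximum at some $\nu_0$. We can write

$$H(\nu_0e^t)=\sum_k\frac{H_k}{\cosh t+\tau_k\sinh t},\qquad H_k=\frac{\nu_0E_k}{\nu_0^2+4\pi^2k^2},\qquad\tau_k=\frac{\nu_0^2-4\pi^2k^2}{\nu_0^2+4\pi^2k^2}.$$

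The derivative vanishes at $t=0$, so $\sum_kH_k\tau_k=0$. Jensen's inequality then gives $H(\nu_0e^t)\ge H(\nu_0)/\cosh t$. Some integer power of 2 lies within a factor $\sqrt2$ of $\nu_0$, and at that point $H\ge\sqrt2/3$.

It remains to sum $\mathbb P[G(\nu)\ge\sqrt2\,\nu/3]$ over the integer powers of 2. For $\nu\le32$ we use Eq. **12**. For $\nu\ge64$ we use Markov's inequality with $\mathbb Ee^{3G(\nu)/4}=\cosh(\nu/4)$. The resulting bounds, rounded up, are:

| $\nu$ | all $\le2$ | 4 | 8 | 16 | 32 | all $\ge64$ |
|---|---|---|---|---|---|---|
| bound | 0.00008 | 0.00374 | 0.01171 | 0.00825 | 0.00324 | 0.00067 |

Their sum is less than 0.028. ∎

## Demonstration with Overdispersed Data

The threshold in Corollary 1 is explicit in simple examples. Take a model of independent Bernoulli observations, with success probability in a compact subinterval of $(0,1)$. Suppose that the data follow a stationary two-state Markov chain with interior mean $\theta^\circ$ and lag-one correlation $\varrho\in[0,1)$. Then C2–C4 hold, with

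$$\mathcal I=\frac1{\theta^\circ(1-\theta^\circ)},\qquad\mathcal V=\frac{1+\varrho}{1-\varrho}\,\mathcal I.$$

When $\sigma\to0$ and $N\sigma\to\infty$,

$$\frac{D(\sigma)}{N\sigma}\to\frac{3\varrho-1}{4(1-\varrho)\sqrt{\theta^\circ(1-\theta^\circ)}}\quad\text{in probability}.$$

Neglected correlation above $1/3$ therefore produces an overshoot, and correlation below $1/3$ does not.

Next, fit a binomial model to independent counts whose variance is a constant multiple of the binomial variance. That multiple equals $\mathcal V/\mathcal I$, so overshoot becomes certain in the limit once it exceeds two. These data are independent and identically distributed. An overshoot therefore need not mean that any parameter is changing slowly over time.

## Discussion

Although $\breve\ell$ depends on how the latent process is represented, the limit in Theorem 1 depends only on $\mathcal I$ and $\mathcal V$. The bounds in Theorem 2 require knowledge of neither, which suits models available only through a simulator. The statistic also responds to true parameter drift of size $N^{-1/2}$ (*SI Text, Drifting Parameters*).

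The absence of an overshoot does not validate a model, as the range $\mathcal I<\mathcal V<2\mathcal I$ shows. Also, the comparison in Eq. **1** is with the global maximum. A perturbed likelihood above the best value found so far may mean that the search is incomplete.

Our results concern the long-run level of $\log L_m$ at each fixed $\sigma$. They do not describe single noisy passes or the transient under rapid cooling. The bounds on false alarms hold for every $J$, but detection requires enough particles to make the loss in Proposition 1 small, and we have not quantified how that number grows with $N$. Condition C2 excludes degenerate latent dynamics and unbounded log densities, and C4 excludes parameters that affect only the initial state. In particular, the theorems do not cover the two numerical examples of ref. 1.

1. Ionides EL, Nguyen D, Atchadé Y, Stoev S, King AA (2015) Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *Proc Natl Acad Sci USA* 112(3):719–724.
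2. Chen Y, Gerber M, Andrieu C, Douc R (2024) Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.
3. Wheeler J, Abkemeier AJ, Ionides EL (2025) Iterating marginalized Bayes maps for likelihood maximization with application to nonlinear panel models. arXiv:2511.17438.
4. King AA, Nguyen D, Ionides EL (2016) Statistical inference for partially observed Markov processes via the R package pomp. *J Stat Softw* 69(12):1–43.
5. Nyblom J (1989) Testing for the constancy of parameters over time. *J Am Stat Assoc* 84:223–230.
6. Elliott G, Müller UK (2006) Efficient tests for general persistent time variation in regression coefficients. *Rev Econ Stud* 73:907–940.
7. Müller UK, Petalas P-E (2010) Efficient estimation of the parameter path in unstable time series models. *Rev Econ Stud* 77:1508–1539.
8. Watson GS (1961) Goodness-of-fit tests on a circle. *Biometrika* 48:109–114.
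9. Simon B (1983) Semiclassical analysis of low lying eigenvalues. I. Non-degenerate minima: Asymptotic expansions. *Ann Inst H Poincaré A* 38:295–308.
10. Chesher A (1984) Testing for neglected heterogeneity. *Econometrica* 52:865–872.
11. White H (1982) Maximum likelihood estimation of misspecified models. *Econometrica* 50:1–25.
12. Birkhoff G (1957) Extensions of Jentzsch's theorem. *Trans Am Math Soc* 85:219–227.
13. Del Moral P (2004) *Feynman–Kac Formulae* (Springer, New York), Chap 7.
14. Douc R, Moulines E, Rydén T (2004) Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann Stat* 32:2254–2304.
15. Brillinger DR (1981) *Time Series: Data Analysis and Theory* (Holden-Day, San Francisco).

# Supporting Information

## SI Text

We assume C1–C4 throughout, although Lemma S1 uses only C2 and C3. Constants $C<\infty$ and $r\in(0,1)$ may change from line to line. They depend on the model and the law of the data, but not on $N$, $\sigma$, or the realized data. Further dependence is shown by a subscript.

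### Regularity of the Smoothed Scores

Let $s_n(\theta_{0:N})=\nabla_{\theta_n}\log\breve\ell(\theta_{0:N})$, and write $s_n(\theta)$ for its value on a constant path. Then $\nabla\log\ell(\theta)=\sum_{n=0}^Ns_n(\theta)$ and $\hat s_n=s_n(\hat\theta)$. The first lemma combines a standard forgetting argument (14) with the cumulant methods of ref. 15.

**Lemma S1.**

*(a) We have $|s_n(\theta_{0:N})|\le C$ and $\|\nabla_{\theta_m}s_n(\theta_{0:N})\|\le Cr^{|m-n|}$. The first two derivatives of $\theta\mapsto s_n(\theta)$ are bounded by $C$.*

*(b) There is a stationary sequence $\tilde s_n(\theta)$ with $|s_n(\theta)-\tilde s_n(\theta)|\le C(r^n+r^{N-n})$. For every $k$, $\tilde s_n(\theta)$ is within $Cr^k$ of a function of $Y_{n-k:n+k}$.*

*(c) For each $p\ge2$, the joint cumulants of coordinates of $\tilde s_{n_1}(\theta),\dots,\tilde s_{n_p}(\theta)$ decay geometrically in $\max n_j-\min n_j$, uniformly in $\theta$.*

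*Proof.* The integrand defining $\breve\ell$ is $\exp\sum_ng_n$, where $g_n$ depends on $(x_{n-1},x_n,\theta_n,Y_n)$ and $g_0$ on $(x_0,\theta_0)$. By C2, $|g_n|\le C$. Normalizing the integrand gives the smoothing law, which is a Markov chain. Its transition density at time $n$ is proportional to $e^{g_n}B_n(x_n)$, where $B_n$ is the integral of the later factors. This density is at least $e^{-2C}$ times the probability density proportional to $B_n$, so each step contracts total variation distance by a factor $r<1$. The same holds in reversed time, and after conditioning on the states at the ends of an interval. Bounded functions of states on opposite sides of a gap of length $k$ thus have covariance $O(r^k)$.

A joint cumulant is a polynomial in moments, and it vanishes when the variables split into two independent groups. Split $p$ time indices at their largest gap, which is at least their range divided by $p-1$. The covariance bound then shows that cumulants of bounded local functions decay geometrically in the range.

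Under the smoothing law, $s_n=\mathbb E\nabla g_n$, and

$$\nabla_{\theta_m}s_n=1_{\{m=n\}}\mathbb E\nabla^2g_n+\operatorname{Cov}(\nabla g_n,\nabla g_m).$$

One more derivative produces cumulants of order at most three of derivatives of the $g$'s. Summing over the indices other than $n$ proves (a).

For (b), condition on $X_{n-k}$ and $X_{n+k}$. The conditional mean of $\nabla g_n$ involves only $Y_{n-k:n+k}$, and it varies by at most $Cr^k$ with the two conditioning values. With those values held at a fixed state, it therefore converges at rate $r^k$ to a limit $\tilde s_n(\theta)$. For $k\le\min(n,N-n)$, the quantity $s_n(\theta)$ is an average of these conditional means, which proves (b).

For (c), apply the splitting argument under the law of the data. Use (b) with $k$ equal to a third of the largest gap, and then the covariance inequality for bounded, strongly mixing variables. ∎

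By (b), $N^{-1}\mathbb E\nabla\log\ell(\theta)\to\mathbb E\tilde s_0(\theta)$ uniformly. Thus $\gamma$ exists and $\nabla\gamma=\mathbb E\tilde s_0$. By (a), $\nabla^2\gamma$ exists and is Lipschitz. By (c), $\mathcal V$ exists and equals $\sum_{n\in\mathbb Z}\operatorname{Cov}\{\tilde s_0(\theta^\circ),\tilde s_n(\theta^\circ)\}$.

For each integer $1\le b\le N$, fix a partition of $0{:}N$ into consecutive blocks with lengths between $b$ and $2b$. For a block $B$, put

$$\Gamma_B(\theta)=\frac1{|B|}\sum_{n\in B}s_n(\theta)-\nabla\gamma(\theta).$$

Given $\eta\in(0,1)$, call $B$ *good* if $|\Gamma_B|\le\eta$ and $\|\nabla\Gamma_B\|\le\eta$ throughout $\Theta$, and *bad* otherwise. Let $\beta_b$ count the bad blocks. At perturbation scale $\sigma\le1$, we use

$$b=b(\sigma)=\lfloor\min(N,1/\sigma)^{1/4}\rfloor.$$

**Lemma S2.** *For each $\eta$, $\sup_{\sigma\le\bar\sigma_N}b\beta_b/(N'\sigma)\to0$ in probability. For $b=\lfloor N^{1/4}\rfloor$, all blocks are good with probability tending to one. Also, $\hat\theta-\theta^\circ=O_P(N^{-1/2})$.*

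*Proof.* Both $\Gamma_B$ and $\nabla\Gamma_B$ are $C$-Lipschitz. Comparing derivatives with difference quotients shows that $B$ is good whenever $|\Gamma_B|\le\eta'$ on a finite grid, with $\eta'$ and the grid depending only on $\eta$. Parts (b) and (c) of Lemma S1 give $\mathbb E|\Gamma_B(\theta)|^{16}\le Cb^{-8}$. Hence

$$\mathbb E\beta_b\le C_\eta Nb^{-9}.$$

For $b=\lfloor N^{1/4}\rfloor$ this tends to zero, which proves the second claim and handles $\sigma<1/N$. For $\sigma\ge1/N$ we have $1/\sigma\le(b+1)^4$. The supremum over these $\sigma$ therefore has mean at most $C_\eta\sum_{b\ge b(\bar\sigma_N)}b^{-4}$, which tends to zero.

Since $\eta$ is arbitrary, the second claim shows that the gradient and Hessian of $N^{-1}\log\ell$ converge uniformly in probability to those of $\gamma$. By C4, $\hat\theta\to\theta^\circ$ in probability. The rate follows by Taylor expansion, because $\nabla\log\ell(\theta^\circ)=O_P(N^{1/2})$. ∎

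### A Global Expansion of the Extended Likelihood

The next bound holds for every parameter path, including those far from $\hat\theta$. This is what permits $N\sigma\to\infty$. Write $u_n=\theta_n-\hat\theta$ and

$$K(u)=\gamma(\hat\theta)+\nabla\gamma(\hat\theta)\cdot u-\gamma(\hat\theta+u).$$

**Lemma S3.** *For all $\theta_{0:N}\in\Theta^{N+1}$,*

$$\left|\log\frac{\breve\ell(\theta_{0:N})}{\ell(\hat\theta)}-\sum_{n=0}^N\{\hat s_n\cdot u_n-K(u_n)\}\right|\le2\eta\sum_{n=0}^N|u_n|^2+\frac{Cb^2}\eta\sum_{n=1}^N|u_n-u_{n-1}|^2+Cb\beta_b.$$

*The same holds with any other point of $\Theta$ in place of $\hat\theta$.*

*Proof.* The log ratio equals $\sum_n\int_0^1s_n(\hat\theta+tu_{0:N})\cdot u_n\,dt$. In term $n$, replace the path by the constant $\hat\theta+tu_n$. By Lemma S1(a), the total error is at most

$$C\sum_{n,m}r^{|m-n|}|u_n||u_m-u_n|\le C\sum_{n,j}r^{|j-n|}|u_n||u_j-u_{j-1}|\le\eta\sum_n|u_n|^2+\frac C\eta\sum_j|u_j-u_{j-1}|^2.$$

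The resulting sum is $\sum_n\{\hat s_n\cdot u_n-K(u_n)+e_n(u_n)\}$, where

$$e_n(u)=\int_0^1\{(s_n-\nabla\gamma)(\hat\theta+tu)-(s_n-\nabla\gamma)(\hat\theta)\}\cdot u\,dt.$$

We have $|e_n|\le C$, so bad blocks contribute at most $Cb\beta_b$. We also have

$$|e_n(u)-e_n(u')|\le C(|u|+|u'|)\,|u-u'|.$$

On a good block, $|\sum_{n\in B}e_n(u)|\le\frac12\eta|B||u|^2$ for every $u$. Taking $u=u_m$ and averaging over $m\in B$ gives

$$\Big|\sum_{n\in B}e_n(u_n)\Big|\le\frac\eta2\sum_{n\in B}|u_n|^2+C\max_{m,n\in B}|u_m-u_n|\sum_{n\in B}|u_n|.$$

The square of the maximum is at most $2b$ times the sum of squared increments within $B$. The right side is therefore at most $\eta\sum_{n\in B}|u_n|^2$ plus $Cb^2/\eta$ times that sum. Adding over blocks completes the proof. ∎

### Bounds on the Leading Eigenvalue

Recall $q_n$ and $Q$ from Eq. **6**, and write $\omega=N'\sigma$.

**Proposition S1.** *For each $\epsilon>0$, there are positive $\eta$, $\delta$, $\sigma_0$, and $C_\epsilon$, not depending on $N$ or the data, such that $\sigma\le\sigma_0$ and $|\hat\theta-\theta^\circ|\le\delta$ imply*

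$$\left|D(\sigma)-Q+\tfrac12\omega\operatorname{tr}A\right|\le\epsilon(\omega+Q)+C_\epsilon\,b\beta_b.$$

*Proof.* It suffices to prove this with $C\epsilon$ in place of $\epsilon$, for $\epsilon<1/2$. We first choose a radius $\rho_1$, then $\eta$ and $\delta$, and finally $\sigma_0$. Constants $C_\epsilon$ do not depend on $\eta$ or $\delta$. Terms $o(\sigma)$ may depend on these choices, but they are uniform in $N$, the data, time, and position.

*Preliminaries.* Since $\nabla^2\gamma$ is Lipschitz,

$$\left|K(u)-\tfrac12|Au|^2\right|\le C(\delta+|u|)|u|^2. \tag{S1}$$

We use Eq. **S1** near zero, and compactness and C4 elsewhere. This gives $c>0$ and $\rho_1=\rho_1(\epsilon)>0$ such that, for all sufficiently small $\eta$ and $\delta$,

$$K(u)-2\eta|u|^2\ge\begin{cases}c|u|^2&\text{for all }u\in\Theta-\hat\theta,\\ \frac12(1-\epsilon/2)|Au|^2&\text{for }|u|\le\rho_1.\end{cases} \tag{S2}$$

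We also require that $\delta\le\rho_1$ and that the ball of radius $3\rho_1$ about $\theta^\circ$ lie in $\Theta$. For small $\sigma$, Eq. **6** gives $|q_t|\le C$ and

$$\hat s_t+(q_{t+1}-q_t)/\sigma=Aq_{t+1}. \tag{S3}$$

Let $\theta_{t+1}=R(\theta_t+\sigma\xi_{t+1})$ be the perturbation walk, and put $u_t=\theta_t-\hat\theta$. The image under $S_\sigma$ of any nonzero finite positive measure lies between positive multiples of $f_\sigma$. Hence, for any law of $\theta_0$,

$$\log\lambda_\sigma=\lim_{M\to\infty}\frac1M\log\mathbb E\prod_{m=0}^{M-1}\breve\ell(\theta_{mN':mN'+N}). \tag{S4}$$

The map $R$ is 1-Lipschitz. The increment term of Lemma S3 is thus at most $\tau|\xi_{t+1}|^2$ per step, where

$$\tau=Cb^2\sigma^2/\eta\le C\sigma^{3/2}/\eta=o(\sigma).$$

*Upper bound.* Let $\alpha=1-\epsilon$ and $\chi=\alpha\rho_1^2\min_la_l/4$. Define $\rho_2$ by $\alpha\rho_2^2\max_la_l=\chi$. We use the test function $\psi_t=\psi_{t,1}+\psi_{t,2}$, where

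$$\psi_{t,1}(u)=\exp\frac{q_t\cdot u-\frac\alpha2u^\top Au}\sigma,\qquad\psi_{t,2}(u)=\exp\frac{q_t\cdot u-\chi}\sigma.$$

By construction,

$$\psi_{t,1}\le e^{-\chi/\sigma}\psi_t\ \text{ for }|u|>\rho_1,\qquad\psi_{t,2}\le e^{-\chi/(2\sigma)}\psi_t\ \text{ for }|u|<\rho_2. \tag{S5}$$

Given $u_t=u$, write $u'=u_{t+1}$, $\xi=\xi_{t+1}$, and $q=q_{t+1}$. For $j=1,2$, define

$$\Lambda_j(u)=e^{\hat s_t\cdot u-K(u)+2\eta|u|^2}\,\frac{\mathbb E[e^{\tau|\xi|^2}\psi_{t+1,j}(u')]}{\psi_{t,j}(u)}=e^{q\cdot Au-K(u)+2\eta|u|^2}\,\mathbb E\left[e^{\tau|\xi|^2}\frac{\psi_{t+1,j}(u')}{\psi_{t+1,j}(u)}\right].$$

The second form follows from Eq. **S3**. The ratio inside its expectation is at most $e^{C|\xi|}$, so $\Lambda_j\le C$ everywhere.

Suppose that $|u|\le\rho_1$. Reflection then requires $\sigma|\xi|>\rho_1$, and this event contributes $o(\sigma)$ to $\Lambda_1$. Without reflection, the integrand for $j=1$ is

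$$\exp\{v\cdot\xi-\tfrac12\xi^\top(\alpha\sigma A-2\tau)\xi\},\qquad v=q-\alpha Au.$$

For small $\sigma$, the matrix $\alpha\sigma A-2\tau$ is positive definite. The Gaussian integral is then at most $\exp\{\frac12|v|^2-\frac12\alpha\sigma\operatorname{tr}A+o(\sigma)\}$. Moreover,

$$q\cdot Au+\tfrac12|v|^2=\tfrac12|q|^2+\epsilon\,q\cdot Au+\tfrac12\alpha^2|Au|^2\le\tfrac12(1+\epsilon)|q|^2+\tfrac12(1-\epsilon/2)|Au|^2.$$

By Eq. **S2**,

$$\log\Lambda_1(u)\le\tfrac12(1+\epsilon)|q|^2-\tfrac12\alpha\sigma\operatorname{tr}A+o(\sigma)\qquad\text{for }|u|\le\rho_1.$$

For $j=2$, the ratio is at most $e^{|q||\xi|}$. Thus, for $|u|\ge\rho_2$ and small $\sigma$,

$$\log\Lambda_2(u)\le C|q|+C\tau-c\rho_2^2\le C_\epsilon|q|^3-\tfrac12\sigma\operatorname{tr}A,$$

where we used $C|q|\le c\rho_2^2/2+C_\epsilon|q|^3$. Where either of these two bounds is unavailable, we use $\Lambda_j\le C$ and Eq. **S5**. It follows that $\Lambda_1\psi_{t,1}+\Lambda_2\psi_{t,2}\le e^{\mathcal E_t}\psi_t$ everywhere, with

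$$\mathcal E_t=\tfrac12(1+\epsilon)|q_{t+1}|^2+C_\epsilon|q_{t+1}|^3-\tfrac12\alpha\sigma\operatorname{tr}A+o(\sigma).$$

Insert Lemma S3 into Eq. **S4** and iterate this one-step inequality. For fixed $\sigma$, the functions $\psi_t$ lie between positive constants, so they do not affect the growth rate. We obtain

$$D(\sigma)\le(1+\epsilon)Q-\tfrac12(1-\epsilon)\omega\operatorname{tr}A+C_\epsilon\sum_{n=0}^N|q_n|^3+Cb\beta_b+N'o(\sigma). \tag{S6}$$

*Lower bound.* By symmetry of the Gaussian steps, the reflected walk can be realized as $\theta_t=R(\hat\theta+U_t)$, where $U_t$ is an unreflected Gaussian walk. We change the law of $U$ to

$$U_{t+1}=U_t+\sigma(v_t+\xi_{t+1}),\qquad v_t=q_{t+1}-AU_t.$$

This recursion has the solution $U_t=\sigma\sum_{j\ge0}(1-\sigma A)^j(q_{t-j}+\xi_{t-j})$, whose law has period $N'$. Give $U_0$ this distribution under both laws. Expectations below refer to the new law. Its relative entropy with respect to the old one is $\frac12\mathbb E|v_t|^2$ at step $t$. Young's convolution inequality and Gaussian moments give

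$$\sum_{t=0}^N\mathbb E|U_t|^p\le C\sum_{n=0}^N|q_n|^p+CN'\sigma^{p/2},\qquad p=2,3. \tag{S7}$$

Also, $\mathbb E|v_t|^2\le C$, so the increment term of Lemma S3 has mean $o(\sigma)$ per step.

We have $u_t=U_t$ when $|U_t|\le\rho_1$. Using Eq. **S1** in that case, and boundedness of $u_t$ otherwise,

$$\hat s_t\cdot u_t-K(u_t)-2\eta|u_t|^2\ge\hat s_t\cdot U_t-\tfrac12|AU_t|^2-C(\eta+\delta)|U_t|^2-C_\epsilon|U_t|^3.$$

Jensen's inequality in Eq. **S4**, together with Lemma S3 and Eq. **S7**, now gives

$$D(\sigma)\ge\sum_{t=0}^N\mathbb E\left\{\hat s_t\cdot U_t-\tfrac12|AU_t|^2-\tfrac12|v_t|^2\right\}-C(\eta+\delta)(\omega+Q)-C_\epsilon\sum_{n=0}^N|q_n|^3-Cb\beta_b-N'o(\sigma). \tag{S8}$$

To evaluate the first sum, consider $\sigma^{-1}(q_t\cdot U_t-\frac12U_t^\top AU_t)$. By Eq. **S3**, its increment from $t$ to $t+1$ has mean

$$\mathbb E\left\{(Aq_{t+1}-\hat s_t)\cdot U_t+|v_t|^2-\tfrac12\sigma\,(v_t^\top Av_t+\operatorname{tr}A)\right\}.$$

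These means sum to zero over a period. Add them to the first sum in Eq. **S8**, and use

$$q_{t+1}\cdot AU_t-\tfrac12|AU_t|^2+\tfrac12|v_t|^2=\tfrac12|q_{t+1}|^2.$$

That sum then equals

$$Q-\tfrac12\omega\operatorname{tr}A-\tfrac12\sigma\sum_{t=0}^N\mathbb E\,v_t^\top Av_t\ \ge\ Q-\tfrac12\omega\operatorname{tr}A-C\sigma(\omega+Q). \tag{S9}$$

*The cubic term.* Let $\bar s_n$ be the average of $\hat s$ over the block containing $n$, extended periodically. Sums of $\hat s_n-\bar s_n$ over intervals are bounded by $Cb$. By summation by parts, replacing $\hat s$ with $\bar s$ in Eq. **6** changes $q_n$ by at most $Cb\sigma$.

On good blocks $|\bar s_n|\le\eta+C\delta$, and on bad blocks $|\bar s_n|\le C$. The norms of the weights in Eq. **6** have a bounded sum. Therefore

$$|q_n|\le C(\eta+\delta+b\sigma)+q_n',\qquad q_n'\ge0,\qquad\sum_{n=0}^Nq_n'\le Cb\beta_b.$$

Multiplying by $|q_n|^2$, which is bounded, and summing gives

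$$\sum_{n=0}^N|q_n|^3\le C(\eta+\delta+\sigma^{3/4})\,Q+Cb\beta_b.$$

Substitute this into Eqs. **S6** and **S8**, and use Eq. **S9**. Choosing $\eta$ and $\delta$ small, and then $\sigma_0$ small, completes the proof. ∎

### Fourier Coefficients of the Scores

**Lemma S4.** *For each $N$, a copy of $\{Z_k\}$ can be constructed jointly with the data so that, for every coordinate $l$ and every $\epsilon>0$,*

$$\lim_{\kappa\to0}\limsup_{N\to\infty}\mathbb P\left[\max_{j\le\kappa N'}\Big|\frac1j\sum_{k=1}^j\big(|\hat z_{kl}|^2-|Z_{kl}|^2\big)\Big|>\epsilon\right]=0.$$

*Proof.* Define $z_k$ in the same way as $\hat z_k$, using the centered stationary sequence $\tilde s_n(\theta^\circ)$. By Lemma S1(c), joint cumulants of order $p\ge3$ of the $z_k$ are $O(N^{1-p/2})$. For fixed $j,k\ge1$, we have $\mathbb Ez_kz_j^\dagger\to\mathcal V1_{\{j=k\}}$ and $\mathbb Ez_kz_j^\top\to0$. The finite-dimensional distributions of $\{z_k,k\ge1\}$ therefore converge to those of $\{Z_k\}$.

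To compare $\hat z_k$ with $z_k$, take $b=\lfloor N^{1/4}\rfloor$. The differences $\hat s_n-s_n(\theta^\circ)-\nabla\gamma(\hat\theta)$ are bounded by $C|\hat\theta-\theta^\circ|$. Their average on a good block is $\Gamma_B(\hat\theta)-\Gamma_B(\theta^\circ)$, which has norm at most $\eta|\hat\theta-\theta^\circ|$. The constant $\nabla\gamma(\hat\theta)$ does not affect Fourier coefficients with $1\le k\le N$. Within a block, $e^{-2\pi\mathrm ikn/N'}$ varies by $O(kb/N)$. When all blocks are good, we thus have

$$|\hat z_k-z_k|\le C\sqrt N\,|\hat\theta-\theta^\circ|\,(\eta+kb/N)+CN^{-1/2}.$$

Since $\eta$ is arbitrary, Lemma S2 shows that $\hat z_k-z_k\to0$ in probability for each fixed $k\ge1$. Hence $\{\hat z_k\}$ converges in law to $\{Z_k\}$ in the product topology. By Skorokhod's representation, we can couple them so that $\hat z_k-Z_k\to0$ in probability for each $k$. This handles $j\le j_0$ for any fixed $j_0$.

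For larger $j$, we show that both averages are close to $\mathcal V_{ll}$. For $\{Z_k\}$ this is the strong law. For $\{z_k\}$, geometric decay of the covariances gives $\mathbb E|z_{kl}|^2=\mathcal V_{ll}+O(k/N)$.

The sum $\sum_{k=1}^j|z_{kl}|^2$ is a quadratic form in the $l$th coordinates of the $\tilde s_n(\theta^\circ)$. Its matrix $P$ is the real part of an orthogonal projection of rank $j$, so $\sum_{m,n}P_{mn}^2\le j$. Write $\Omega$ for the covariance matrix of these coordinates and $\operatorname{cum}$ for their fourth cumulants. Then

$$\operatorname{Var}\sum_{k=1}^j|z_{kl}|^2=2\operatorname{tr}(P\Omega P\Omega)+\sum_{m,n,m',n'}P_{mn}P_{m'n'}\operatorname{cum}(m,n,m',n')\le Cj.$$

Here we used $\|\Omega\|\le C$, the inequality $2|P_{mn}P_{m'n'}|\le P_{mn}^2+P_{m'n'}^2$, and Lemma S1(c). Apply Chebyshev's inequality along the perfect squares, and use monotonicity of the sum between them. This shows that

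$$\max_{j_0\le j\le\kappa N'}\Big|\frac1j\sum_{k=1}^j|z_{kl}|^2-\mathcal V_{ll}\Big|\to0 \tag{S10}$$

in probability as $j_0\to\infty$ and $\kappa\to0$, uniformly in $N$.

Finally, Parseval's identity and Lemmas S1 and S2 give

$$\sum_{k=0}^N|\hat z_k-z_k|^2\le CN|\hat\theta-\theta^\circ|^2+C=O_P(1).$$

By the triangle inequality for Euclidean norms, Eq. **S10** also holds with $\hat z$ in place of $z$. ∎

### Drifting Parameters

**Proposition S2.** *Suppose that C1–C4 hold with the model correct at $\theta^\circ$. Let $\Delta:[0,1]\to\mathbb R^d$ be Lipschitz. If the data are instead generated by the extended model with $\theta_n=\theta^\circ+N'^{-1/2}\Delta(n/N')$, then Eq. **3** holds with $Z_k$ in Eq. **2** replaced by*

$$Z_k+\mathcal I\int_0^1\Delta(t)\,e^{-2\pi\mathrm ikt}\,dt.$$

*Proof.* Apply Lemma S3 centered at $\theta^\circ$, with $b=\lfloor N^{1/4}\rfloor$ and arbitrarily small $\eta$. Under the constant parameter, the log likelihood ratio of the drifting model is then

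$$N'^{-1/2}\sum_{n=0}^N\tilde s_n(\theta^\circ)\cdot\Delta(n/N')-\frac12\int_0^1\Delta^\top\mathcal I\Delta\,dt+o_P(1).$$

The cumulant argument of Lemma S4 shows that the first term and the $\hat z_k$ are jointly asymptotically normal. The first term has limiting variance $\int_0^1\Delta^\top\mathcal I\Delta\,dt$, and its limiting covariance with $\hat z_k$ is the stated shift. Le Cam's first and third lemmas give contiguity and the shifted limit for $\{\hat z_k\}$.

By contiguity, Lemma S2 and the version of Eq. **S10** for $\hat z$ remain valid as $N\to\infty$. The shifts are square summable, so they do not alter the strong law for $|Z_{kl}|^2$. The coupling of Lemma S4 and the proof of Theorem 1 therefore apply to the shifted sequence. ∎
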